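# REOPTIMIZATION OF SET COVERING PROBLEMS WITH BOUNDED MEMORY

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Let p and t be fixed, and let O(nᵗ) precomputed solutions be stored for a weighted set covering problem with n sets. Then the problem can be reoptimized with the ratio 2 − t/p after p ≥ t elements are removed from a set, and with the ratio 1 + p/(p + t) after p elements are inserted. Unless NP ⊆ coNP/poly, no smaller constant is attainable even with* $n^{t+2-\varepsilon}$ *arbitrary stored bits. For insertions, this optimality is proved when* min(p, t) ≤ 2. *In the tight cases, the term of order* 1/ln m *is also determined, where m is the number of elements.*

**Keywords:** *reoptimization, set covering problem, memory, approximation threshold.*

In reoptimization, an instance of an NP-hard problem is solved exactly and then changed slightly, and the old solution is used to approximate the new instance in polynomial time [1]. It is customary to assume that what survives from the old instance is one optimal solution.

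The following results are known for the weighted set covering problem with $m$ elements and $n$ sets. Mikhailyuk [2] states the ratio $2-1/(\ln m+1)$ after any number $p<m$ of elements is inserted into or removed from one set. Bilò, Widmayer, and Zych [3] give algorithms and lower bounds for changes of a constant number of elements. Jansen, Mömke, and Schumacher [4] show that, after a set is added or deleted or an element of the universe is deleted, the ratio $(1-\varepsilon)\ln m$ is unattainable unless P = NP.

The ratio of [2] is valid for the removal of a fixed number of elements. Unless P = NP, it fails for insertions, as the construction of [4, Lemma 16] shows. Add to a hard instance a new element, a very heavy set containing everything, and a very light empty set. The heavy set is the optimal solution, and inserting the new element into the light set restores the hard instance. Emptying a very light set that contains everything similarly rules out removals with unbounded $p$.

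In the first example, however, the wrong solution has been remembered. This suggests a question. *What should be stored about the old instance to obtain the ratio of [2], and how much must be stored to improve it?* The closest earlier works concern two extremes. Knowing many optimal solutions does not remove the hardness of certain traveling salesman and Steiner tree reoptimization problems [5]. With unrestricted polynomial memory, the answers to all changes of constant size can be tabulated, whereas unbounded changes remain hard [6]. We know of no earlier trade-off between memory and ratio.

We show that, for fixed $p$, one *partial* cover gives the ratio of [2] for insertions. More generally, $O(n^t)$ stored solutions give the ratio

$$R_\theta(m)=1+\theta-\frac{\theta^2}{\ln m+\theta},$$

where $\theta=1-t/p$ for removals ($t\le p$) and $\theta=p/(p+t)$ for insertions. Note that $R_1(m)=2-1/(\ln m+1)$.

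Suppose that NP ⊄ coNP/poly. For $\theta>0$, we prove that the ratio $1+\theta-(1+\varepsilon)\theta^2/\ln m$ cannot be reached with $n^{t+2-\varepsilon}$ bits, which is room for $n^{t+1-\varepsilon}$ solutions. This holds for removals, and for insertions with $\min(p,t)\le2$. For insertions with $p,t\ge3$, we determine the excess of the ratio over 1 only within a factor of 4. Thus, with $n^\beta$ bits, the best constant ratio decreases in steps:

| Change | β < 1 | 1 < β < 2 | 2 < β < 3 | 3 < β < 4 | 4 < β < 5 |
|---|---|---|---|---|---|
| one element inserted | none | 2 | 3/2 | 4/3 | 5/4 |
| two elements inserted | none | 2 | 5/3 | 3/2 | 7/5 |
| three elements removed | none | 2 | 5/3 | 4/3 | 1 |

Unlike [2], we do not assume that $m\le n$. In our hard instances, $m$ is a large power of $n$. For large $t$ this is unavoidable, since a table of all answers has $O(nm^p)$ entries.

## PRELIMINARY INFORMATION ON REOPTIMIZATION WITH MEMORY AND ON HARD COVERING INSTANCES

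We write $[k]=\{1,\dots,k\}$. An instance $\Pi(A,c)$ consists of a Boolean $m\times n$ matrix $A$ without zero rows, where $m\ge2$, and positive column weights $c$. A *cover* is a set of columns having a 1 in every row. The least weight of a cover is $\operatorname{opt}(A,c)$. The greedy algorithm has the ratio $\ln m+1$ [7].

**Definition 1.** A *p-insertion* replaces at most $p$ zeros of one column by ones. A *p-removal* replaces at most $p$ ones of one column by zeros without creating a zero row.

**Definition 2.** Fix a type of change. A polynomial-time algorithm *reoptimizes with memory $B(n)$ and ratio $R(m)$* if every instance $\Pi(A,c)$ has a string $a$ of $B(n)$ bits with the following property. For every change $A\to A'$ of this type, the algorithm, given $(A,c,a,A')$, returns a cover of $A'$ of weight at most $R(m)\operatorname{opt}(A',c)$.

The string is chosen before the change is known. As with the optimal solution in ordinary reoptimization, the time needed to compute it is not counted. One solution occupies $n$ bits. Our lower bounds hold even if the ratio is required only for sufficiently large $m$.

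**Definition 3.** A *label cover instance of size $s$* is a bipartite multigraph with $s$ edges, in which each edge $e$ carries a partial map $\pi_e:[s]\to[s]$. A labeling of the vertices satisfies $e$ if $\pi_e$ sends the label of its left end to the label of its right end. Let $Y_s$ consist of the instances in which all edges can be satisfied. Let $N_s$ consist of those in which no labeling satisfies more than a fraction $(\ln s)^{-3}$ of the edges.

We use two known results.

* It is NP-hard to distinguish $Y_s$ from $N_s$. This follows from [8, Corollary 1.4] by repeating edges and adding unused labels.
* Given a circuit and a number $\tau$, there is an Arthur–Merlin protocol that, with bounded error, accepts if the circuit has at least $\tau$ satisfying inputs and rejects if it has at most $\tau/2$ [9].

The first lemma is a version of the reduction of Feige [10] and Moshkovitz [11]. We include a proof because we need the columns to be few and independent of the instance.

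**LEMMA 1.** *For every $\eta\in(0,1)$, there is a constant $C_1$ such that the following holds for every fixed integer $C\ge1$ and all large $s$. Put $\lambda=\lfloor(1-\eta)C\ln s\rfloor$. Circuits of polynomial size map each label cover instance $G$ of size $s$ to a matrix $M(G)$ with at most $s^{C+C_1}$ rows, none of them zero, and $s^2$ columns divided into $s$ fixed groups. If $G\in Y_s$, some cover consists of one column from each group. If $G\in N_s$, every cover has more than $\lambda s$ columns.*

**Proof.** Put $\gamma=\eta/3$, $D=\lceil1/\gamma\rceil$, $u=s^C$, and $L=(1-\gamma)(D-1)\ln u$. Then $D\lambda\le(1-\gamma)L$.

For each $\tau\in[s]$, partition $[u]$ at random into parts $U_{\tau,1},\dots,U_{\tau,D}$. A collection of at most $L$ parts from different partitions misses a given point with probability at least $(1-1/D)^L\ge u^{\gamma-1}$. It therefore covers $[u]$ with probability at most $\exp(-u^\gamma)$. There are $\exp(O(\ln^2s))$ such collections, so we can fix partitions for which none of them covers $[u]$.

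The columns are the pairs $(f,\sigma)$ of an edge and a label, grouped by $f$. Consider all sequences of edges $(e_1,f_1,\dots,e_D,f_D)$ in which the $e_i$ have a common right end and each $f_i$ has the same left end as $e_i$. Each sequence receives its own copy of $[u]$ as rows. In this copy, the column $(f_i,\sigma)$ covers $U_{\pi_{e_i}(\sigma),i}$ whenever $\pi_{e_i}(\sigma)$ is defined. Thus we can take $C_1=2D$.

If a labeling satisfies all edges, take for each $f$ the column given by the label of its left end. Every copy of $[u]$ is then covered by the $D$ parts of one partition.

Conversely, let a cover have at most $\lambda s$ columns, and let $\Lambda(f)$ be the set of labels it uses in the group $f$. Choose a right vertex with probability proportional to its degree. Then choose the pairs $(e_i,f_i)$ independently, taking first $e_i$ and then $f_i$ uniformly among the admissible edges. Each $f_i$ is a uniformly distributed edge. By Markov's inequality, $\sum_i|\Lambda(f_i)|\le L$ with probability at least $\gamma$. In that event, two different parts of one partition are used in the corresponding copy of $[u]$. By symmetry, with probability at least $\gamma/D^2$,

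$$|\Lambda(f_1)|,|\Lambda(f_2)|\le L\quad\text{and}\quad\pi_{e_1}(\Lambda(f_1))\cap\pi_{e_2}(\Lambda(f_2))\ne\emptyset .$$

Let each left vertex choose a random incident edge $f_1$ and a random label in $\Lambda(f_1)$. Let each right vertex choose $e_2,f_2$ as above and take the image under $\pi_{e_2}$ of a random label in $\Lambda(f_2)$. Undefined choices are made arbitrarily. The expected fraction of satisfied edges is at least $\gamma/(DL)^2>(\ln s)^{-3}$, so $G\notin N_s$.

Finally, if the matrix has a zero row, then $G\notin Y_s$, and we replace the matrix by the identity matrix of order $s^2$. ∎

The second lemma says that a short string cannot help to solve a constant fraction of many instances. It is a one-sided relative of results on help bits [12] and of Drucker's direct product theorem [13], which was applied to witness compression in [14]. The combination of the minimax theorem with approximate counting is borrowed from [13].

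**LEMMA 2.** *Let $\delta>0$ be constant, let $K=K(s)$ be polynomially bounded, and let $1\le B=o(K/s^2)$. Suppose that, for all large $s$, circuits of polynomial size map every list $\mathbf G\in(Y_s\cup N_s)^K$ and every $a\in\{0,1\}^B$ to a set*

$$J(\mathbf G,a)\subseteq\{i:G_i\in Y_s\}.$$

*Suppose also that every list with at most $K/s^2$ entries in $N_s$ has a string $a$ with $|J(\mathbf G,a)|\ge\delta K$. Then NP ⊆ coNP/poly.*

**Proof.** Call $a$ *good* for $\mathbf G$ if $|J(\mathbf G,a)|\ge\delta K$. Let $Z(\mathbf G)$ be the number of good strings, and put

$$Z_i(\mathbf G)=2Z(\mathbf G)-\#\{a\text{ good}:i\in J(\mathbf G,a)\}.$$

Take arbitrary distributions $\mu$ on $Y_s$ and $\nu$ on $N_s$, and put $k=\lfloor K/s^2\rfloor$. Let $\mathbf G^0$ consist of independent samples from $\mu$. For $j=1,\dots,k$, choose $i_j$ uniformly among the positions not chosen before, and obtain $\mathbf G^j$ by placing a fresh sample from $\nu$ there. All these lists satisfy $1\le Z\le2^B$.

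A position holding a member of $N_s$ never belongs to $J$, so $Z_{i_j}(\mathbf G^j)=2Z(\mathbf G^j)$. Given $\mathbf G^{j-1}$, each good string has $i_j\in J(\mathbf G^{j-1},a)$ with probability at least $\delta$. Hence the conditional mean of $Z_{i_j}(\mathbf G^{j-1})$ is at most $(2-\delta)Z(\mathbf G^{j-1})$. By Jensen's inequality,

$$\mathbb E\ln\frac{Z_{i_j}(\mathbf G^j)}{Z_{i_j}(\mathbf G^{j-1})}\ \ge\ \mathbb E\ln Z(\mathbf G^j)-\mathbb E\ln Z(\mathbf G^{j-1})+\frac\delta2. \tag{1}$$

The right sides of (1) sum to at least $k\delta/2-B\ge k\delta/4$. Therefore the left side is at least $\delta/4$ for some $j$.

A *context* $\omega$ is a position $i$ together with entries for all other positions, fewer than $k$ of which lie in $N_s$. Let $F_\omega(H)\in[1,2^{B+1}]$ be the value of $Z_i$ when $H\in Y_s\cup N_s$ is placed at position $i$. The two lists in (1) have a common context, and their entries at $i_j$ are independent of it. Thus, for all $\mu$ and $\nu$, some context satisfies

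$$\mathbb E_{H'\sim\nu}\ln F_\omega(H')-\mathbb E_{H\sim\mu}\ln F_\omega(H)\ge\delta/4 .$$

By the minimax theorem, a single distribution on contexts gives $\mathbb E_\omega\ln(F_\omega(H')/F_\omega(H))\ge\delta/4$ for all $H'\in N_s$ and $H\in Y_s$. There are $2^{\operatorname{poly}(s)}$ such pairs, and the logarithms are polynomially bounded. Hoeffding's inequality and the union bound therefore give polynomially many contexts whose product $F=\prod_\omega F_\omega$ satisfies

$$\min_{N_s}F\ge2\max_{Y_s}F .$$

The number $F(H)$ counts the satisfying inputs of a polynomial-size circuit constructed from $H$. Supply the contexts, the circuit for $J$, and $\tau=\min_{N_s}F$ as advice, and apply the protocol of [9]. After error reduction, its random bits can also be fixed as advice. We obtain nondeterministic circuits of polynomial size that accept $N_s$ and reject $Y_s$. Hence NP ⊆ coNP/poly. ∎

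## REOPTIMIZATION OF THE SET COVERING PROBLEM WITH A TABLE OF STORED SOLUTIONS

Let $p\ge1$ and $t\ge0$ be fixed integers. For every set $Q$ of at most $t$ columns, we store one set of columns $S_Q\supseteq Q$, specified below. The table has $O(n^t)$ entries, and a single entry when $t=0$.

After the change $A\to A'$, the algorithm examines every set $T$ of at most $p+t$ columns. It forms all unions $S_Q\cup T$, and it also completes $T$ to a cover by the greedy algorithm. It returns the lightest cover of $A'$ found. Balancing a repaired solution against a greedy one is the technique of [1–3], and the case $t=0$ of Theorem 1 is not new.

**THEOREM 1.** *For $t\le p$, a table of $O(n^t)$ solutions permits reoptimization after a p-removal with the ratio $R_\theta(m)$, where $\theta=1-t/p$.*

**Proof.** Let $S_Q$ be a lightest cover of $A$ containing $Q$. Let $S'$ be an optimal cover of $A'$. Choose $T\subseteq S'$ with $|T|\le p$ that covers the changed rows in $A'$. Let $Q$ consist of the $\min(t,|T|)$ heaviest columns of $T$, so that $c(T\setminus Q)\le\theta c(T)$.

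Since $S'$ also covers $A$, we have $c(S_Q)\le c(S')$. The set $S_Q\cup T$ covers $A'$. Hence the returned cover $S$ satisfies

$$c(S)-c(S')\le\theta\,c(T). \tag{2}$$

The rows missed by $T$ are covered by $S'\setminus T$, so the greedy completion gives

$$c(S)-c(S')\le(c(S')-c(T))\ln m. \tag{3}$$

Adding (2) and (3) with the multipliers $\ln m$ and $\theta$ eliminates $c(T)$ and yields $c(S)\le R_\theta(m)c(S')$. ∎

**THEOREM 2.** *A table of $O(n^t)$ partial solutions permits reoptimization after a p-insertion with the ratio $R_\theta(m)$, where $\theta=p/(p+t)$.*

**Proof.** Let $S_Q$ be a lightest set of columns that contains $Q$ and leaves at most $p$ rows of $A$ uncovered. Let $S'$ be an optimal cover of $A'$, and let $Q$ consist of its $\min(t,|S'|)$ heaviest columns. The set $S'$ misses at most $p$ rows of $A$, so $c(S_Q)\le c(S')$.

At most $p$ rows of $A'$ are missed by $S_Q$. They are covered by some $P\subseteq S'\setminus Q$ with $|P|\le p$. Put $T=Q\cup P$. If $P\neq\emptyset$, then $|Q|=t$ and no column of $P$ is heavier than a column of $Q$. Thus $c(P)\le\theta c(T)$ in every case. The cover $S_Q\cup T=S_Q\cup P$ gives (2), and we conclude as in Theorem 1. ∎

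## LOWER BOUNDS FOR REOPTIMIZATION WITH ARBITRARY STORED INFORMATION

We place about $n^{t+2}$ independent hard instances on $n$ columns, so that each change exposes about $n$ of them. Packings of this kind were used for kernelization bounds by Dell and van Melkebeek [15]. Here the packing must also make it expensive to avoid the exposed instances.

**Definition 4.** An *$(h,g)$-selector* for a type of change consists of a matrix without zero rows whose columns are $V\cup\{0\}$, a family $\mathcal F$ of $h$-subsets of $V$, and a change $\Delta_X$ of column 0 for each $X\in\mathcal F$, such that:

(a) after $\Delta_X$, the set $X\cup\{0\}$ is a cover;

(b) after $\Delta_X$, every cover with fewer than $h+g$ columns from $V$ contains $X$;

(c) $|X\cup X'|\ge h+g$ for distinct $X,X'\in\mathcal F$.

**LEMMA 3.** *Fix $h,g\ge1$ and $t\ge0$, and put $\theta=g/h$. Suppose that, for every $\zeta>0$ and all large $b$, there is an $(h,g)$-selector with $|V|\le b$, with $b^{O(1)}$ rows, and with $|\mathcal F|\ge b^{t+1-\zeta}$. Then, unless NP ⊆ coNP/poly, for no $\varepsilon>0$ can this type of change be reoptimized with*

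$$\text{memory }\ n^{t+2-\varepsilon}\quad\text{and ratio}\quad1+\theta-\frac{(1+\varepsilon)\theta^2}{\ln m}. \tag{4}$$

**Proof.** Assume that such an algorithm exists. We may take $\varepsilon<1$. Choose a rational $\eta>0$ with $(1+\varepsilon)(1-\eta)^3>1$. Take a selector with $\zeta=\varepsilon/2$ and $b=s^\kappa$. The integer constants $\kappa$ and $C$ will be chosen below. With $\lambda$ from Lemma 1, put

$$\rho=(1-\eta)\lambda,\qquad r=bs,\qquad w=(\rho-1)r/g,\qquad K=b|\mathcal F|.$$

*Construction.* Let label cover instances $G_{X,i}\in Y_s\cup N_s$ be given for $X\in\mathcal F$ and $i\in[b]$. Give column 0 the weight 1 and each column of $V$ the weight $w$. Add $b$ *slots*, each consisting of $s^2$ columns of weight 1 divided into $s$ groups. There are three kinds of rows.

1. The rows of the selector, with zeros in all slots.
2. For each of the $r$ groups, a row covered exactly by the columns of that group.
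3. For each pair $(X,i)$ and each $W$ with $X\subseteq W\subseteq V$ and $|W|<h+g$, a copy of $M(G_{X,i})$ on slot $i$. All rows of this copy are also covered by every column of $V\setminus W$.

We have $n\le3bs^2$ and $K\ge b^{t+2-\varepsilon/2}$. Choose $\kappa$ so large that $n^{t+2-\varepsilon}=o(K/s^2)$. Next, $m\le s^{C+C_0}$ with $C_0$ independent of $C$. Choose $C>(1-\eta)(C+C_0)$. For large $s$, this gives

$$\rho\ge(1-\eta)^3\ln m. \tag{5}$$

For a memory string $a$, run the algorithm, with its polynomial time bound, on every change $\Delta_X$. Put $(X,i)$ into $J(\mathbf G,a)$ if the output for $\Delta_X$ has at most $\lambda s$ columns in slot $i$ and these columns cover $M(G_{X,i})$. By Lemma 1, this implies $G_{X,i}\in Y_s$. It remains to verify the second hypothesis of Lemma 2.

*The optimum.* Let at most $K/s^2$ of the instances lie in $N_s$. Call $X$ *typical* if at most $2b/s^2$ of the $G_{X,i}$ lie in $N_s$. At least half of the members of $\mathcal F$ are typical.

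For a typical $X$, take the columns $X\cup\{0\}$. In slot $i$, add the cover from Lemma 1 if $G_{X,i}\in Y_s$, and all $s^2$ columns otherwise. After $\Delta_X$, this covers the rows of the first two kinds and the rows of the third kind belonging to $X$. The rows belonging to $X'\ne X$ and $W\supseteq X'$ are covered too, since (c) gives $X\not\subseteq W$. Therefore

$$\operatorname{opt}\le hw+r+3b\le(1+3/s)(hw+r). \tag{6}$$

*The output.* Let $a$ be the string from Definition 2, and let $S$ be the output for a typical $X$. Suppose that fewer than $\eta b$ pairs $(X,i)$ belong to $J(\mathbf G,a)$. Put $W=S\cap V$.

If $|W|\ge h+g$, the rows of the second kind give $c(S)\ge(h+g)w+r=hw+\rho r$. Otherwise $X\subseteq W$ by (b). The rows indexed by $(X,i,W)$ then force the columns of $S$ in slot $i$ to cover $M(G_{X,i})$. More than $(1-\eta)b$ slots thus contain more than $\lambda s$ columns each, and again $c(S)\ge hw+\rho r$. By (6),

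$$\frac{c(S)}{\operatorname{opt}}\ge\frac{hw+\rho r}{(1+3/s)(hw+r)}=1+\theta-\frac{\theta^2}{\rho-1+\theta}-O(1/s).$$

Since $\rho=\Theta(\ln s)$, inequality (5) and the choice of $\eta$ show that this exceeds the ratio in (4) for large $s$, a contradiction.

Hence $|J(\mathbf G,a)|\ge\eta K/2$, and Lemma 2 applies. ∎

**THEOREM 3.** *Let $0\le t<p$ and $\theta=1-t/p$. Unless NP ⊆ coNP/poly, p-removals cannot be reoptimized with the memory and ratio (4) for any $\varepsilon>0$.*

**Proof.** Take a prime $q=\Theta(b)$ with $p<q\le b/p$, and put $V=[p]\times\mathbb F_q$. Let $\mathcal F$ be the Reed–Solomon code, that is, the $q^{t+1}$ sets $\{(i,\varphi(i)):i\in[p]\}$ with $\varphi$ a polynomial of degree at most $t$.

For each $v\in V$, introduce a row covered only by $v$ and 0. The change $\Delta_X$ removes from column 0 the $p$ rows with $v\in X$. Conditions (a) and (b) are immediate. Distinct members of $\mathcal F$ share at most $t$ points, so (c) holds with $h=p$ and $g=p-t$. Lemma 3 completes the proof. ∎

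An insertion cannot force columns into a cover in this way. For insertions we use the following criterion.

**LEMMA 4.** *Let $\mathcal F$ be a nonempty family of $h$-subsets of $V$, and let $\mathcal N$ be a family of nonempty subsets of $V$. Suppose that:*

*(i) each $X\in\mathcal F$ avoids at most $p$ members of $\mathcal N$;*

*(ii) for all distinct $X,X'\in\mathcal F$, some $g$ pairwise disjoint members of $\mathcal N$ avoid $X$ and meet $X'$.*

*Then $\mathcal F$ is the family of an $(h,g)$-selector for p-insertions with $|\mathcal N|+O(|V|^{h+g})$ rows.*

**Proof.** We describe a row by the set of columns covering it. Take one row for each member of $\mathcal N$. Take also a row $V\setminus W$ for each $W\subseteq V$ with $|W|<h+g$ that contains no member of $\mathcal F$. Column 0 is initially zero, and $\Delta_X$ inserts into it the rows of $\mathcal N$ that avoid $X$. Condition (a) is clear, and (c) follows from (ii).

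Let a cover after $\Delta_X$ meet $V$ in a set $W$ with $|W|<h+g$. Then $W$ contains some $X'\in\mathcal F$, since otherwise the row $V\setminus W$ is uncovered. If $X'\ne X$, there are $g$ pairwise disjoint rows of $\mathcal N$ that avoid $X'$ and meet $X$. These rows have not been inserted, so $W$ meets each of them. This gives $|W|\ge h+g$, a contradiction. Hence (b) holds. ∎

**THEOREM 4.** *Suppose that NP ⊄ coNP/poly, and let $\varepsilon>0$. If $\min(p,t)\le2$, then p-insertions cannot be reoptimized with the memory and ratio (4), where $\theta=p/(p+t)$. For all fixed $p$ and $t$, they cannot be reoptimized with memory $n^{t+2-\varepsilon}$ and the ratio $1+p/(2p+4t)$.*

**Proof.** We give three constructions, to each of which Lemmas 4 and 3 apply.

*The general bound and the cases $p=1$ and $t=0$.* Let $d\ge1$ be an integer with $e=\lfloor t/d\rfloor<p$. Let $V$ be the disjoint union of sets $V_1,\dots,V_p$ of size $\lfloor b/p\rfloor$. Choose a prime $q=\Theta(b^d)$ for which the elements $x\in\mathbb F_q$ can be assigned distinct $d$-subsets $V_{i,x}\subset V_i$.

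Let $\mathcal F$ consist of the sets $\bigcup_iV_{i,\varphi(i)}$ with $\deg\varphi\le e$, and let $\mathcal N$ consist of all sets $V_i\setminus V_{i,x}$. Then $|\mathcal F|=q^{e+1}=\Omega(b^{t+1})$. The member given by $\varphi$ avoids $V_i\setminus V_{i,x}$ exactly when $x=\varphi(i)$. Hence (i) and (ii) hold with $h=pd$ and $g=p-e$.

For $p=1$, the choice $d=t+1$ gives $g/h=1/(t+1)$. For $t=0$, the choice $d=1$ gives $g/h=1$. In general, the choice $d=\lfloor2t/p\rfloor+1$ gives $e<p/2$ and

$$g/h>1/(2d)\ge p/(2p+4t).$$

In the remaining cases, we take $h=p+t$. For each $X\in\mathcal F$, we color some points of $V\setminus X$ with $p$ colors so that *every other member of $\mathcal F$ contains all $p$ colors*. The color classes of all these colorings then form a family $\mathcal N$ satisfying (i) and (ii) with $g=p$.

*The case $p=2$.* Put $q=\lfloor b/h\rfloor$ and $V=[h]\times[q]$. Identify $x\in[q]^h$ with the set $\{(i,x_i):i\in[h]\}$. Let $\mathcal F$ consist of the vectors with the most frequent coordinate sum, so that $|\mathcal F|\ge q^{t+1}/h$. For $x\in\mathcal F$, give $(i,v)$ the first color if $v>x_i$ and the second if $v<x_i$. Any other vector with the same sum contains both colors.

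*The cases $t=1$ and $t=2$.* We extend the sphere construction of Behrend [16], used for hypergraphs by Ruzsa and Szemerédi [17], by fixing several inner products. A related geometric construction appears in [18].

Fix an integer $\ell>12/\zeta$. Put $V=[p+t]\times[3p^2q]^\ell$, where $q$ is the largest integer with $|V|\le b$. Consider triples $(z,y_1,y_2)$ of vectors in $[q]^\ell$, except that $y_2=0$ when $t=1$. Keep the triples with the most frequent Gram matrix. Their number is at least

$$q^{\ell(t+1)}/(\ell q^2+1)^6\ge b^{t+1-\zeta}$$

for large $b$. For each of them, put $x_i=z+i^2y_1+iy_2$ and include in $\mathcal F$ the set

$$X=\{(i,x_i):i\in[p]\}\cup\{(p+k,y_k):k\in[t]\}.$$

This set determines the triple.

The coloring for $X$ is as follows. A point $(i,v)\notin X$ with $i\le p$ has color $i$. For a point $(p+k,v)\notin X$, consider the indices $j\in[p]$ with $\langle v-y_k,x_j\rangle=0$. Its color is the largest such index if $k=1$ and the smallest if $k=2$. If there is no such index, the point is uncolored.

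Suppose that a member $X'\ne X$, given by $(z',y_1',y_2')$, lacks color $i$. Then $x_i'=x_i$, so the vectors $u_k=y_k'-y_k$, $k=1,2$, are not both zero. Equality of the Gram matrices gives

$$\langle u_k,x_i\rangle=0,\qquad\langle u_k,y_k\rangle=-\tfrac12|u_k|^2, \tag{7}$$

$$\langle u_1,y_2\rangle+\langle u_2,y_1\rangle+\langle u_1,u_2\rangle=0. \tag{8}$$

Note that $x_j-x_i=(j-i)\big((i+j)y_1+y_2\big)$. If $u_1\ne0$, then by (7) the point $(p+1,y_1')$ is colored, and its color is some $j>i$. Thus $u_1$ is orthogonal to $x_j-x_i$, and

$$\langle u_1,y_2\rangle=\tfrac{i+j}{2}|u_1|^2>i|u_1|^2 .$$

If $u_2\ne0$, then $(p+2,y_2')$ has some color $j<i$, and in the same way

$$\langle u_2,y_1\rangle=\frac{|u_2|^2}{2(i+j)}>\frac{|u_2|^2}{4i}.$$

If one of the $u_k$ is zero, the corresponding inequality becomes an equality. Substituting into (8), we obtain

$$0>i|u_1|^2+\langle u_1,u_2\rangle+\frac{|u_2|^2}{4i}=\frac{|2iu_1+u_2|^2}{4i},$$

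which is impossible. ∎

Finally, a constant ratio requires both memory close to the size of one solution and a bound on $p$.

**THEOREM 5.** *Suppose that NP ⊄ coNP/poly, and fix $\varepsilon\in(0,1)$ and $\beta>0$. Neither insertions nor removals can be reoptimized with the ratio $(1-\varepsilon)\ln m$ in either of the following cases:*

*(a) the memory is $n^\beta$, and any number of entries of one column may change;*

*(b) the memory is $n^{1-\varepsilon}$, and $p\ge1$ is fixed.*

**Proof.** We use the notation of Lemma 3, with $(1-\eta)^3>1-\varepsilon$, and replace $\mathcal F$ by an index set $[f]$. Keep only column 0 and the $b$ slots. The rows consist of one copy of $M(G_{X,i})$ on slot $i$ for each $X\in[f]$ and $i\in[b]$. Initially, column 0 covers no rows in the case of insertions and all rows in the case of removals. After $\Delta_X$, it covers exactly the rows not belonging to $X$.

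For (a), take $f=b^{\lceil\beta\rceil}$. For (b), take $f=1$ and let column 0 be zero from the start, so that the change is empty. In both cases, the memory is $o(K/s^2)$ for $K=fb$ and large $\kappa$. Choose $C$ so that (5) holds, and define $J$ as before.

For a typical $X$, the optimum is at most $(1+3/s)r$. An output that contributes fewer than $\eta b$ pairs to $J$ has weight at least $\rho r$. By (5), this violates the ratio for large $s$. Hence $|J|\ge\eta K/2$, and Lemma 2 applies. ∎

The exact threshold for insertions with $p\ge3$ and $t\ge3$ remains open. Unless NP ⊆ coNP/poly, Theorems 2 and 4 place it between $1+p/(2p+4t)$ and $1+p/(p+t)$.
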